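\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Peak Infection Levels for a Networked SIR Epidemic with Reciprocal Contacts and Arbitrary Protective Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the infection peaks of the individual communities in a networked SIR epidemic whose rates respond to opinions. We assume reciprocal contacts, a common baseline recovery rate, and responses that never raise transmission above its baseline or lower recovery below it. Let $R>1$ be the baseline reproduction number, and let $H(R)=1-(1+\ln R)/R$ be the peak of a well-mixed epidemic. For every such network, every opinion process or intervention, and every initial infection $x(0)$, the population-weighted $L^{5/2}$ mean of the local peaks is at most $1.13\,H(R)+3\|x(0)\|_2^{2/3}$. The factor $1.13$ cannot be replaced by $1$. No bound of this form holds with a larger exponent, or without reciprocity. When opinions follow consensus dynamics driven by cumulative infections, the parameters are fixed, and the initially non-susceptible fractions tend to zero, the optimal exponent becomes $3$. The bound then improves to an explicit number, at most $H(R)$, that depends on the opinion graph through a resolvent of its Laplacian.
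\end{abstract}

\section{Introduction}

The strain that an epidemic puts on a community is set by the largest fraction of its members who are ill at once. In a well-mixed SIR epidemic with reproduction number $R>1$ and a vanishing seed, this fraction is \cite{km}
\begin{equation}\label{eq:H}
H(R)=1-\frac{1+\ln R}{R}.
\end{equation}
Real populations consist of communities that peak at different times and change their behavior as their opinions change. Caution need not lower a local peak. A community that protects itself at first, and relaxes just as its neighbors peak, can be hit much harder than if it had done nothing. It is therefore natural to ask what \eqref{eq:H} still guarantees.

Threshold results for networked SIR models describe when a weighted average of the infected fractions grows or decays \cite{mei}. She, Leung, Sundaram, and Par\'e \cite{she} couple the model with opinion dynamics, and relate the peak time of such an average to an effective reproduction number. These results concern the timing of an averaged peak, and not the heights of the local ones. For contact matrices of rank one, \cite{alutto} limits the number of local peaks and, in a special case, their heights, while \cite{alutto2} studies unimodality under behavioral feedback. The total peak of a multi-group model with factorized contacts is compared with the homogeneous one in \cite{dt}. Simulations in \cite{maier} find total peaks below the homogeneous prediction for empirical age-structured contacts. For general graphs, \cite{lsv} bounds the final size of a stochastic epidemic in terms of a spectral radius. Near the threshold, however, the final size is of order $R-1$, whereas $H(R)\sim(R-1)^2/2$.

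Our main contribution is Theorem~\ref{thm:main}. Suppose that contacts are reciprocal, that the baseline recovery rate is common, and that behavior can only reduce transmission or speed up recovery relative to the baseline. Let $\pi_i$ be the population share of community $i$, and let $P_i$ be its highest infected fraction over all time. Then
\[
\Big(\sum_i\pi_iP_i^{5/2}\Big)^{2/5}\le 1.13\,H(R)+3\Big(\sum_i\pi_ix_i(0)^2\Big)^{1/3}.
\]
No assumption is made on the size of the network, the law by which opinions evolve, or the number of waves. For instance, if $R=1.5$ and the seed is small, the local peaks add up to less than $7.2\%$ of the population, against $6.3\%$ for the well-mixed epidemic. The exponent $5/2$ is optimal. Theorem~\ref{thm:small} treats vanishingly small initial outbreaks in a fixed model of the type in \cite{she}. There the exponent is $3$, the factor $1.13$ disappears, and opinions give an explicit further reduction.

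The proof of Theorem~\ref{thm:main} integrates the force of infection against the running maxima of the infection curves. Reciprocity makes this integral a total derivative, which reduces the network to a variational problem for one community. Running maxima are used in a related way in pathwise proofs of Doob's inequality \cite{abpst}, and symmetry plays the same role in energy functions for neural networks \cite{hopfield}.

Section~\ref{sec:model} gives the model and the questions. Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:ex} shows by examples in what sense they are sharp, and Section~\ref{sec:concl} lists what remains open.

\subsection*{Notation}
Inequalities between vectors or matrices are entrywise. We write $\one$ for the all-ones vector, $I$ for the identity, and $\rho(\cdot)$ for the spectral radius. Given shares $\pi_i>0$ with $\sum_i\pi_i=1$, let $\langle u,v\rangle=\sum_i\pi_iu_iv_i$ and $\|u\|_p=(\sum_i\pi_i|u_i|^p)^{1/p}$. These norms are nondecreasing in $p$. We write $u_+=\max\{u,0\}$.

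\section{Modeling and Problem Formulation}\label{sec:model}

Consider $n$ communities. Community $i$ has susceptible, infected, and recovered fractions $s_i,x_i,r_i\ge0$, which sum to one, and an opinion $o_i\in[0,1]$ on the severity of the epidemic. They evolve by
\begin{subequations}\label{eq:model}
\begin{align}
\dot s_i&=-s_i\sum_j\beta_{ij}(1-a_{ij}o_i)x_j,\\
\dot x_i&=-\dot s_i-\gamma_{\min}(1+c_io_i)x_i,\\
\dot o&=\one-s-(\bar L+I)o.\label{eq:opinion}
\end{align}
\end{subequations}
Here $\beta_{ij}\ge0$, $a_{ij}\in[0,1)$, $c_i\ge0$, $\gamma_{\min}>0$, and $\bar L$ is the Laplacian of any directed opinion graph with nonnegative weights. We allow $\beta_{ii}>0$. The model of \cite{she} has $a_{ij}=1-\beta_{\min}/\beta_{ij}$ on each edge and $c_i=\gamma_i/\gamma_{\min}-1$.

Let $K=(\beta_{ij}/\gamma_{\min})$ and $R=\rho(K)$. This is the number $R_{\max}$ of \cite{she} for a fully susceptible population.

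\begin{assumption}\label{A}
The matrix $K$ is irreducible, $R>1$, and contacts are reciprocal: $\pi_iK_{ij}=\pi_jK_{ji}$ for all $i,j$.
\end{assumption}

Reciprocity says that the total number of contacts between two communities is the same when counted from either side. It makes $K$ self-adjoint for $\langle\cdot,\cdot\rangle$, with operator norm $R$. It is imposed only on the baseline rates.

From now on we measure time in units of $1/\gamma_{\min}$. Put $\eta=1/\gamma_{\min}$, $[K(o)]_{ij}=K_{ij}(1-a_{ij}o_i)$, and $\Gamma=\diag(1+c_io_i)$. Then \eqref{eq:model} reads
\begin{equation}\label{eq:scaled}
-\dot s=\iota:=\diag(s)K(o)x,\qquad \dot x=\iota-\Gamma x,\qquad \dot o=\eta\big(\one-s-(\bar L+I)o\big).
\end{equation}

\begin{definition}[Admissible Curve and Local Peaks]
A locally Lipschitz curve $x:[0,\infty)\to[0,1]^n$ is admissible if, with $z(t)=\int_0^tx(\tau)\,d\tau$,
\begin{equation}\label{eq:adm}
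\dot x_i+x_i\le(1-x_i-z_i)\,(Kx)_i
\end{equation}
for all $i$ and almost all $t$. Its local peaks are $P_i=\sup_{t\ge0}x_i(t)$.
\end{definition}

Solutions of \eqref{eq:scaled} are admissible, because $K(o)\le K$, $\Gamma\ge I$, and $r\ge z$. This uses nothing about the opinion equation. Admissibility therefore also holds for any measurable opinion signal with values in $[0,1]^n$. It holds as well under any schedule of contact reduction, isolation, or vaccination.

We address three questions:
\begin{enumerate}
\item How large can the local peaks of an admissible curve be?
\item How much better is the bound for a small outbreak when opinions follow \eqref{eq:opinion}?
\item Which features of these bounds are optimal?
\end{enumerate}

\section{Main Results}\label{sec:main}

We first study one community under an arbitrary force of infection. We then sum over the network, and finally specialize to small outbreaks.

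\subsection{The Peak of One Community}

For $m>0$, define
\[
\psi(m)=\operatorname{sign}(m-1)\sqrt{2(m-1-\ln m)},\qquad \chi(m)=\frac{\psi(m)}{m-1},\qquad \chi(1)=1.
\]
Note that $\psi(m)^2=2mH(m)$ for $m\ge1$.

\begin{lemma}\label{lem:calc}
The following statements hold.
\begin{enumerate}
\item $\chi$ is positive and decreasing, and $\psi'(m)=1/(m\chi(m))$.
\item For $m\ge1$, we have $|\psi(1/m)|\le\ln m$ and $\psi(m)\ge2(1/\chi(m)-1)$.
\item $\sqrt H$ is concave on $(1,\infty)$, and $0<m\,(\sqrt H)'(m)\le1/\sqrt2$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Taylor's formula gives $\chi(m)^2=2\int_0^1(1-v)(1+v(m-1))^{-2}dv$. Also, $\psi\psi'=1-1/m$.

2) The first inequality is $2(e^{-v}-1+v)\le v^2$ for $v=\ln m\ge0$. Next, $\ln(1+v+v^2/2)\le v$ gives $\psi(1+v+v^2/2)\ge v$ for $v\ge0$. Taking $v=\psi(m)$ yields $m-1\le\psi(m)+\psi(m)^2/2$, which is the second inequality.

3) We have $(\sqrt H)'(m)=\ln m/(\sqrt2\,m^{3/2}\psi(m))$. With $v=\ln m$, the ratio $\psi(m)^2/v^2=2(e^v-1-v)/v^2$ is increasing and at least $1$.
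\end{proof}

In a well-mixed epidemic, the force of infection is $R$ times the prevalence. The next lemma shows that \eqref{eq:H} remains nearly valid as an upper bound when only a suitable average of this ratio is known.

\begin{lemma}\label{lem:one}
Let $q$ be Lipschitz and nondecreasing on $[0,T]$, with $q(0)=0$ and $q(T)=Q>0$. Let
\[
y(t)=q(t)+\int_0^tq\,1_{\{\dot q>0\}}\,d\tau .
\]
Suppose that a bounded measurable $F\ge0$ satisfies $\dot q+q\le(1-y)F$ almost everywhere on $\{\dot q>0\}$. Then
\[
\Lambda:=\frac2{Q^2}\int_0^TF\dot q\,dt>1\qquad\text{and}\qquad Q\le1.13\,H(\Lambda).
\]
\end{lemma}

\begin{proof}
Almost everywhere, $\dot y=(\dot q+q)1_{\{\dot q>0\}}\le(1-y)_+F$. Hence $y<1$ on $[0,T]$. Let $\E$ denote the average with respect to the probability measure $2q\dot q\,dt/Q^2$. Almost surely under this measure,
\[
w:=\frac{q}{\dot y}=1-\frac{\dot q}{\dot y}\in(0,1),\qquad \frac Fq\ge\frac1{w(1-y)}>1 .
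\]
Thus $\Lambda=\E[F/q]>1$. Put $m=\Lambda(1-y)\in(0,\Lambda]$ and $\nu=1/(wm)$. Then $\E\nu\le1$.

\emph{Step 1: a Cauchy--Schwarz inequality.} Consider the nonnegative numbers
\begin{align*}
E_1&=\E[\psi(\Lambda)-\psi(m)]=\int_0^T\Big(1-\frac{q^2}{Q^2}\Big)\frac{\Lambda\dot y}{m\chi(m)}\,dt,\\
E_2&=\E[m\chi(m)(1-w)]=\int_{\{\dot q>0\}}\frac{2q\dot q^2}{Q^2}\,\frac{m\chi(m)}{\dot y}\,dt .
\end{align*}
The formula for $E_1$ is an integration by parts, using Lemma~\ref{lem:calc} and $m(0)=\Lambda$. By the Cauchy--Schwarz inequality,
\[
E_1E_2\ge\frac{2\Lambda}{Q^2}\Big(\int_0^Q\sqrt{q(1-q^2/Q^2)}\,dq\Big)^2=2\Lambda QJ^2,
\]
where, in terms of Euler's beta function,
\[
J=\int_0^1\sqrt{v(1-v^2)}\,dv=\tfrac12\mathrm B(\tfrac34,\tfrac32)=0.47925\ldots
\]
Since $\psi(m)=(m-1)\chi(m)$, we have $E_1+E_2=\psi(\Lambda)+D$, where $D=\E[\chi(m)(1-1/\nu)]$. Using $4E_1E_2\le(E_1+E_2)^2$ and $\psi(\Lambda)^2=2\Lambda H(\Lambda)$, we obtain
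\begin{equation}\label{eq:QD}
Q\le\frac{H(\Lambda)}{4J^2}\Big(1+\frac D{\psi(\Lambda)}\Big)^2 .
\end{equation}
The bracket is nonnegative, so it remains to bound $D$ from above.

\emph{Step 2: the correction $D$.} Put $d=1-\sqrt{\chi(\Lambda)}\in(0,1)$ and $\kappa=(1-2d/5)^2$. Because $\E\nu\le1$,
\[
D\le\E\big[\chi(m)(1-1/\nu)-\kappa(\nu-1)\big].
\]
We bound the integrand in two cases. If $\nu\le1$, we use $\chi(m)\ge\chi(\Lambda)$. The integrand is then at most
\[
\chi(\Lambda)+\kappa-\frac{\chi(\Lambda)}\nu-\kappa\nu\le\big(\sqrt\kappa-\sqrt{\chi(\Lambda)}\big)^2=0.36\,d^2 .
\]
If $\nu>1$, we use $m>1/\nu$, which follows from $w<1$. Lemma~\ref{lem:calc} gives $\chi(m)(1-1/\nu)\le|\psi(1/\nu)|\le\ln\nu$. The integrand is then at most
\[
\ln\nu-\kappa(\nu-1)\le\kappa-1-\ln\kappa .
\]
The right side is a power series in $d$ with nonnegative coefficients, starting at $d^2$. It is therefore at most $d^2(0.36-1-\ln0.36)<0.4\,d^2$. Hence $D\le0.4\,d^2$.

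By Lemma~\ref{lem:calc}, $\psi(\Lambda)\ge2d(2-d)/(1-d)^2$. Consequently,
\[
\frac D{\psi(\Lambda)}\le0.2\,\frac{d(1-d)^2}{2-d}\le0.2\cdot\frac{5\sqrt5-11}2<0.0181,
\]
where the maximum over $d$ is attained at $(3-\sqrt5)/2$. Finally, $1/(4J^2)<1.089$ and $1.089\cdot1.0181^2<1.13$. The claim follows from \eqref{eq:QD}.
\end{proof}

\subsection{Local Peaks under Arbitrary Opinion Dynamics}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{A}, the local peaks of every admissible curve satisfy
\begin{equation}\label{eq:main}
\|P\|_{5/2}\le1.13\,H(R)+3\|x(0)\|_2^{2/3}.
\end{equation}
In particular, \eqref{eq:main} holds for every solution of \eqref{eq:model}, with any opinion graph and any initial state.
\end{theorem}

\begin{proof}
Fix $T<\infty$. Define
\[
q_i(t)=\max_{0\le\tau\le t}x_i(\tau)-x_i(0),\qquad Q=q(T).
\]
Each $q_i$ is Lipschitz and nondecreasing, and $x\le x(0)+q$. At almost every time with $\dot q_i>0$, we have $x_i=x_i(0)+q_i$ and $\dot x_i=\dot q_i$. At these times, the function $y$ built from $q_i$ in Lemma~\ref{lem:one} is at most $x_i+z_i$. By \eqref{eq:adm}, that lemma applies with $F=(Kx)_i$ whenever $Q_i>0$. It gives numbers $\Lambda_i>1$ with
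\[
Q_i^2\Lambda_i=2\int_0^T(Kx)_i\,\dot q_i\,dt,\qquad Q_i\le1.13\,H(\Lambda_i).
\]
Communities with $Q_i=0$ contribute nothing to the sums below.

Since $\dot q\ge0$, $K\ge0$, and $K$ is self-adjoint,
\begin{equation}\label{eq:energy}
\begin{aligned}
\sum_i\pi_iQ_i^2\Lambda_i&\le2\int_0^T\langle K(x(0)+q),\dot q\rangle\,dt\\
&=\langle KQ,Q\rangle+2\langle Kx(0),Q\rangle\le R\|Q\|_2^2+2R\|x(0)\|_2\|Q\|_2 .
\end{aligned}
\end{equation}
By the concavity of $\sqrt H$,
\[
\sqrt{Q_i/1.13}\le\sqrt{H(R)}+(\sqrt H)'(R)\,(\Lambda_i-R).
\]
Multiply by $\pi_iQ_i^2$ and sum over $i$. Put $N=\|Q\|_{5/2}\ge\|Q\|_2$ and $h=1.13\,H(R)$. By \eqref{eq:energy} and Lemma~\ref{lem:calc},
\[
N^{5/2}\le\sqrt h\,N^2+\sqrt{2.26}\,\|x(0)\|_2\,N .
\]
Suppose that $N>h$, and let $v=\sqrt{h/N}$. The last inequality says that $N^3(1-v)^2\le2.26\|x(0)\|_2^2$. Since $(1-v)(1+v)^3\le27/16$,
\[
(N-h)^3=N^3(1-v)^3(1+v)^3\le8\|x(0)\|_2^2 .
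\]
So in all cases $N\le h+2\|x(0)\|_2^{2/3}$. As $T\to\infty$, we have $Q\to P-x(0)$. Finally, $0\le x(0)\le\one$ gives $\|x(0)\|_{5/2}\le\|x(0)\|_2^{4/5}\le\|x(0)\|_2^{2/3}$, and \eqref{eq:main} follows.
\end{proof}

Monotonicity of the norms and Markov's inequality give the following consequences.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\bar P$ be the right side of \eqref{eq:main}. Then $\sum_i\pi_iP_i\le\bar P$. For every $k\ge1$, the communities with $P_i\ge k\bar P$ hold a share at most $k^{-5/2}$ of the population.
\end{corollary}

The sum $\sum_i\pi_iP_i$ is the care capacity needed when resources cannot be moved between communities. It also bounds the total prevalence at every time.

\subsection{Local Peaks of Small Outbreaks}

We now fix all parameters of \eqref{eq:model}, subject to Assumption~\ref{A}, and let
\[
\varepsilon=\max_i\,(1-s_i(0))\to0 .
\]
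The initial opinions and the location of the seed are arbitrary. In this subsection $y=\one-s$, and $C$ denotes constants that do not depend on time or on the initial state. Define
\begin{equation}\label{eq:theta}
a=\min_{K_{ij}>0}a_{ij},\qquad \lambda=\gamma_{\min}(R-1),\qquad \theta=\min_i\big[(\bar L+(1+\lambda)I)^{-1}\big]_{ii}.
\end{equation}
Here $\lambda$ is the baseline growth rate in the original time units. The matrices $e^{-\bar Lt}$ are stochastic, with $i$th diagonal entry at least $e^{-\bar L_{ii}t}$. Hence
\[
\frac1{1+\lambda+\max_i\bar L_{ii}}\le\theta\le\frac1{1+\lambda}.
\]

\begin{lemma}\label{lem:growth}
The following statements hold.
\begin{enumerate}
\item For each $b>R-1$ there is $T$ such that, for all small $\varepsilon$, we have $\dot x\le bx$ and $\dot\iota\le b\iota$ on $[T,\infty)$.
\item For each $\theta'\in[0,\theta)$ there is $C$ such that, for all small $\varepsilon$ and all $t\ge0$, we have $\dot o-\theta'\dot y\ge-Ce^{-\eta t}\one$.
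\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the opinion equation gives
\begin{equation}\label{eq:odot}
\dot o(t)=e^{-\eta(\bar L+I)t}\dot o(0)+\eta\int_0^te^{-\eta(\bar L+I)\tau}\iota(t-\tau)\,d\tau\ \ge\ -Ce^{-\eta t}\one .
\end{equation}

1) Write $\dot x=A(t)x$, where $A=\diag(s)K(o)-\Gamma$ is Metzler. Choose $b_1\in(R-1,b)$. By the Perron--Frobenius theorem, $e^{(K-RI)t}$ converges to a strictly positive matrix $\Pi$ with $K\Pi=R\Pi$. Hence, for some $T_1$, all entries of $((b_1+1)I-K)e^{(K-I)T_1}$ are positive.

On bounded time intervals, $\dot y\le Ky$ gives $y=O(\varepsilon)$, and so $o_i\le e^{-\eta t}+O(\varepsilon)$. Taking $T$ large and then $\varepsilon$ small makes $A(t)$ as close as we wish to $K-I$ on $[T-T_1,T]$. If $\Phi$ is the transition matrix over this interval, then $(b_1I-A(T))\Phi\ge0$. Thus $\dot x(T)\le b_1x(T)$.

By \eqref{eq:odot}, $\dot s\le0$, and $a_{ij}<1$, there is a function $k(t)=Ce^{-\eta t}$, independent of $T$, such that
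\[
\tfrac d{dt}K(o)\le kK(o),\qquad \dot A\le k(A+CI).
\]
Let $\tilde b(t)=b_1+(b+C)\int_T^tk$, and take $T$ so large that $\tilde b+k\le b$ on $[T,\infty)$. The vector $u=\tilde bx-\dot x$ satisfies
\[
\dot u=Au+(b+C)kx-\dot Ax\ge(A+kI)u,\qquad u(T)\ge0 .
\]
Since $A+kI$ is Metzler, $u\ge0$ on $[T,\infty)$. Therefore $\dot x\le\tilde bx$ and $\dot\iota\le(\tilde b+k)\iota$, which proves the claim.

2) By 1), $\iota(t-\tau)\ge e^{-b\tau}\iota(t)$ for $0\le\tau\le t-T$. The integral term in \eqref{eq:odot} is thus at least
\[
\Big(\eta\int_0^{t-T}e^{-b\tau}e^{-\eta(\bar L+I)\tau}d\tau\Big)\iota(t).
\]
The matrix in brackets is nonnegative and tends to $(\bar L+(1+b/\eta)I)^{-1}$. Take $b$ close to $R-1$. Then its diagonal entries exceed $\theta'$ after some fixed time. Since $\dot y=\iota$, the claim holds after that time. Before that time it holds with a larger $C$, because $\iota$ is bounded.
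\end{proof}

\begin{definition}[Peak Profile]
The peak profile of community $i$ is
\[
\varphi_i(b)=\max_{t\ge0}\,\big(x_i(t)-bz_i(t)\big),\qquad b\ge0 .
\]
\end{definition}

The maximum exists because $x$ is integrable and Lipschitz, and so tends to zero. The profile is nonnegative, convex, nonincreasing, and $1$-Lipschitz, and $\varphi_i(0)=P_i$. Primes on profiles denote right derivatives.

For $\alpha\in[0,1)$ and $v\in[0,1)$, let
\[
\Theta(v)=(1-v)(1-\alpha v),\qquad U(v)=\int_0^v\frac{dw}{\Theta(w)},\qquad g(v)=\frac v{\Theta(v)}-U(v).
\]
With $e_k=1+\alpha+\dots+\alpha^k$, we have
\begin{equation}\label{eq:series}
\frac1{\Theta(v)}=1+\sum_{k\ge1}e_kv^k,\qquad g(v)=\sum_{k\ge2}\frac{k-1}k\,e_{k-1}v^k .
\end{equation}

\begin{lemma}\label{lem:profile}
Let $\theta'\in[0,\theta)$ and $\alpha=a\theta'$. Every sequence of solutions with $\varepsilon\to0$ has a subsequence whose profiles converge locally uniformly to a limit $\varphi$. This limit vanishes on $[R-1,\infty)$. For all $i$ and $b\ge0$, it satisfies
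\begin{equation}\label{eq:key}
\frac{\varphi_i}{\Theta(Y_i)}+b\,g(Y_i)\le(K\varphi)_i,\qquad Y_i:=\varphi_i-(1+b)\varphi_i'\in[0,1).
\end{equation}
\end{lemma}

\begin{proof}
The subsequence exists by the Arzel\`a--Ascoli theorem. If $b>R-1$, Lemma~\ref{lem:growth} shows that $x-bz$ is nonincreasing after a fixed time $T$. Before $T$ we have $x=O(\varepsilon)$. Hence $\varphi=0$ on $[R-1,\infty)$.

Write $u\preceq v$ if $u\le v+\delta$, where $\delta\to0$ as $\varepsilon\to0$, uniformly in the time variables. By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:mono}
o_i(t)-\theta'y_i(t)\ge o_i(\tau)-\theta'y_i(\tau)-Ce^{-\eta\tau},\qquad \tau\le t .
\end{equation}
As $y_i$ is nondecreasing, this gives $o_i(t)-\theta'y_i(t)\ge-y_i(\tau)-Ce^{-\eta\tau}$ for all $t$ and $\tau$. Taking $\tau$ large and then $\varepsilon$ small shows that $\theta'y\preceq o$.

Define
\[
\hat K_{ij}=K_{ij}\frac{1-a_{ij}o_i}{1-\alpha y_i}=K_{ij}\Big(1-\frac{a_{ij}(o_i-\theta'y_i)+(a_{ij}-a)\theta'y_i}{1-\alpha y_i}\Big),
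\]
so that $\frac d{dt}U(y_i)=\iota_i/\Theta(y_i)=(\hat Kx)_i$. The preceding estimates give, for $\tau\le t$,
\[
\hat K_{ij}(t)\preceq K_{ij},\qquad \hat K_{ij}(t)\preceq\hat K_{ij}(\tau)+Ce^{-\eta\tau},\qquad \Gamma_{ii}(\tau)\le\Gamma_{ii}(t)+Ce^{-\eta\tau}.
\]
We have $z\le\one$, and $\int_0^\infty e^{-\eta\tau}x\,d\tau\to0$ by dominated convergence. Integrating the last two bounds against $x(\tau)\,d\tau$ therefore yields
\begin{equation}\label{eq:hist}
(\hat K(t)z(t))_i\preceq U(y_i(t)),\qquad y_i(t)\preceq x_i(t)+\Gamma_{ii}(t)z_i(t).
\end{equation}
Also, $s_i\ge s_i(0)\exp(-\sum_jK_{ij})$, so $y_i$ stays uniformly away from $1$.

Let $\varphi^\varepsilon$ be the profile of one solution. Fix $b>0$ and $i$, and let $t$ attain the maximum that defines $\varphi_i^\varepsilon(b)$. If $t>0$, then $\dot x_i=bx_i$ at $t$. By \eqref{eq:hist},
\[
\iota_i=(\Gamma_{ii}+b)x_i=\Gamma_{ii}\varphi_i^\varepsilon+b(x_i+\Gamma_{ii}z_i)\succeq\varphi_i^\varepsilon+by_i .
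\]
On the other hand, $x\le\varphi^\varepsilon+bz$ in every community. Hence
\[
\iota_i/\Theta(y_i)=(\hat Kx)_i\preceq(K\varphi^\varepsilon)_i+bU(y_i).
\]
Together, these give
\[
\varphi_i^\varepsilon/\Theta(y_i)+b\,g(y_i)\preceq(K\varphi^\varepsilon)_i .
\]
This also holds if $t=0$, since the left side is then $O(\varepsilon)$.

The left side is increasing in $y_i$, and $y_i\ge x_i+z_i=\varphi_i^\varepsilon+(1+b)z_i$. Where the profile is differentiable, $z_i(t)=-(\varphi^\varepsilon_i)'(b)$. Derivatives of convergent convex functions converge almost everywhere, so \eqref{eq:key} holds for almost every $b$. Right derivatives of convex functions are right-continuous, so it holds for every $b\ge0$.
\end{proof}

Define
\[
H(R,\alpha)=\max_{0\le v<1}\Big(v-\frac{U(v)}R\Big)=\int_0^1\Big(1-\frac1{R(1-v)(1-\alpha v)}\Big)_+dv .
\]
This function is continuous and decreasing in $\alpha$. It equals $H(R)$ at $\alpha=0$, and $H(R,\alpha)\sim(R-1)^2/(2+2\alpha)$ as $R\downarrow1$.

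\begin{theorem}\label{thm:small}
Fix the parameters of \eqref{eq:model}, subject to Assumption~\ref{A}, and let $a,\theta$ be as in \eqref{eq:theta}. Along every sequence of initial states with $s(0)\to\one$,
\[
\limsup\|P\|_3\le H(R,a\theta)\le H(R).
\]
\end{theorem}

\begin{proof}
Pass to a subsequence that realizes the upper limit, and take $\alpha$ and $\varphi$ from Lemma~\ref{lem:profile}. Let $M(b)=\|\varphi(b)\|_3$. We must bound $M(0)$.

At a point where $M>0$, put $\omega=\varphi/M$ and
\[
Y=\sum_i\pi_i\omega_i^2Y_i=M-(1+b)M' .
\]
Since $\|\omega\|_3=1$, we have $\sum_i\pi_i\omega_i^p\le1$ for $1\le p\le3$. In particular, $Y<1$. H\"older's inequality gives
\begin{align*}
Y^k&\le\sum_i\pi_i\omega_i^2Y_i^k&&(k\ge1),\\
Y^k&\le\Big(\sum_i\pi_i\omega_iY_i^k\Big)\Big(\sum_i\pi_i\omega_i^{\frac{2k-1}{k-1}}\Big)^{k-1}\le\sum_i\pi_i\omega_iY_i^k&&(k\ge2).
\end{align*}
Subtract $\varphi_i$ from both sides of \eqref{eq:key}, multiply by $\pi_i\omega_i$, and sum. The right side becomes $M\langle\omega,(K-I)\omega\rangle\le(R-1)M$. On the left, apply the two bounds above term by term in \eqref{eq:series}. The result is the scalar inequality
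\begin{equation}\label{eq:scalar}
M/\Theta(Y)+b\,g(Y)\le RM .
\end{equation}

Let $R_*>R$. For $b\in[0,R-1]$, define
\[
M_*(b)=\max_{0\le v<1}\Big(v-\frac{1+b}{R_*}U(v)\Big)>0 .
\]
The maximizer $Y_*$ is determined by $\Theta(Y_*)=(1+b)/R_*$. It follows that $M_*-(1+b)M_*'=Y_*$ and $g(Y_*)=M_*/\Theta(Y_*)$. Hence
\begin{equation}\label{eq:star}
M_*/\Theta(Y_*)+b\,g(Y_*)=R_*M_* .
\end{equation}
Suppose that $M(0)\ge M_*(0)$. Since $M(R-1)=0$, there is a largest $b\in[0,R-1)$ with $M(b)=M_*(b)$. At this point $M'\le M_*'$, so $Y\ge Y_*$. Then \eqref{eq:scalar} and \eqref{eq:star} give $R_*\le R$, a contradiction.

Therefore $M(0)<H(R_*,a\theta')$. Let $R_*\downarrow R$ and $\theta'\uparrow\theta$.
\end{proof}

The convergence in Theorem~\ref{thm:small} is not uniform in the parameters. In Example~\ref{ex:release} below, the opinion graph is chosen after the seed, and the cubic bound fails.

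\section{Examples}\label{sec:ex}

The examples in this section are proved analytically. In all of them $r(0)=0$ and $c_i=0$. The first two use, for small $\delta>0$,
\begin{equation}\label{eq:hub}
K=\begin{pmatrix}1+\delta&\delta/V\\ V&0\end{pmatrix},\qquad \frac{\pi_2}{\pi_1}=\frac\delta{V^2},\qquad x(0)=(\varepsilon,0).
\end{equation}
This network is reciprocal. Its reproduction number satisfies $R=1+\delta+\delta/R\le1+2\delta$, so $H(R)\le2\delta^2$.

\begin{example}[The exponent $5/2$ is optimal]\label{ex:release}
Take $V=\delta^{-2}$, so that $\pi_2\sim\delta^5$, and let $\varepsilon$ be arbitrarily small. Block transmission into community $2$ until the time $t_0$ at which community $1$ peaks. Then lift the block.

Up to $t_0$, community $1$ follows the well-mixed model, so $x_1(t_0)\ge H(1+\delta)\ge\delta^2/3$. Since $\dot x_1\ge-x_1$, the force $Vx_1$ is at least $1/9$ on $[t_0,t_0+1]$. Hence
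\[
P_2\ge e^{-1}(1-e^{-1/9})>1/30 .
\]
Thus $\|P\|_p/H(R)$ is at least a constant times $\delta^{5/p-2}$, which is unbounded if $p>5/2$. No choice of constants makes \eqref{eq:main} true for such $p$.

This schedule is a limit of solutions of \eqref{eq:model}. Add $N$ relay communities of share $\mu$ each, and rescale $\pi_1,\pi_2$ proportionally. Join each relay $k$ to community $1$ by $K_{k1}=\mu$ and $K_{1k}=\mu^2/\pi_1$. Start from the complete opinion graph with unit weights. Add a path, with weights $\gamma_{\min}N/t_0$, in which community $2$ listens to the first relay, each relay to the next, and the last relay to community $1$. Set $o_1(0)=0$ and all other initial opinions to $1$. As in \cite{she}, take $a_{ij}=1-\beta_{\min}/\beta_{ij}$.

Let $\gamma_{\min}\to\infty$ with $K$ and $\beta_{\min}$ fixed. In \eqref{eq:scaled}, we get $a_{ij}\to1$ and $o_1\to0$. Also, $o_2(t)$ tends to the probability that a sum of $N+1$ independent exponential variables of rate $N/t_0$ exceeds $t$. Next let $\mu\to0$, and then $N\to\infty$. The opinion $o_2$ tends to $1_{\{t<t_0\}}$ almost everywhere, and the reproduction number tends to that of \eqref{eq:hub}. By Gronwall's inequality, $(x_1,x_2)$ converges on $[0,t_0+1]$ to the curve above. So the exponent is optimal within \eqref{eq:model} itself.

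Reciprocity is also necessary. Keep the matrix \eqref{eq:hub} and the schedule, but set $\pi_1=\pi_2=1/2$. Then $\|P\|_1>1/60$, while $H(R)\le2\delta^2$.
\end{example}

\begin{example}[The exponent $3$ is optimal]
Take $V=1/\delta$ in \eqref{eq:hub}, so that $\pi_2\sim\delta^3$, and let $a_{ij}=0$. As long as $z_1\le\delta/4$,
\[
\dot z_1\ge1-e^{-(1+\delta)z_1}-z_1\ge\delta z_1/2 .
\]
So $z_1$ passes from $\delta/8$ to $\delta/4$ in time at most $2/\delta$. Meanwhile, $s_2=e^{-z_1/\delta}$ drops by more than $1/10$. Since $-\dot s_2=\dot x_2+x_2$, this drop is at most $P_2(1+2/\delta)$. Hence $P_2\ge\delta/30$ for every $\varepsilon>0$. Thus $\|P\|_p/H(R)$ is at least a constant times $\delta^{3/p-1}$, which is unbounded if $p>3$.
\end{example}

\begin{example}[The factor $1.13$ cannot be replaced by $1$]
Fix $R>1$, let $a_{ij}=0$ and $\pi_1=\pi_2$, and take
\[
K=R\begin{pmatrix}1-\delta&\delta\\ \delta&1-\delta\end{pmatrix},\qquad x(0)=(\delta^2,0),\qquad\delta\to0 .
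\]
With $u=Kz$, we have
\begin{equation}\label{eq:two}
\dot z_i=x_i=1-s_i(0)e^{-u_i}-z_i\ge x_i(0)e^{-R}+1-e^{-R(1-\delta)z_i}-z_i .
\end{equation}
Let $Z>0$ solve $Z=1-e^{-RZ}$. The inequality $R-1/R>2\ln R$ shows that $Z>2(\ln R)/R$. By \eqref{eq:two}, for small $\delta$ each $u_i$ reaches $\ln R$ at some time $t_i$. At that time $z_i\to(\ln R)/R$, and
\[
x_i(t_i)\ge H(R)+\delta\big(z_j(t_i)-z_i(t_i)\big),\qquad j\ne i .
\]
Inequality \eqref{eq:two} also gives $t_1\le\ln(\delta^{-2})/(R-1)+O(1)$. Comparison with the linearized system gives $x_2(t)\le R\delta^3te^{(R-1)t}$. Hence $z_2(t_1+\tau)\to0$ for each fixed $\tau$, and so $t_2-t_1\to\infty$. By \eqref{eq:two} again, $\liminf z_1(t_2)\ge Z$. Therefore
\[
\liminf_{\delta\to0}\frac{\|P\|_1-H(R)}\delta\ge\frac Z2-\frac{\ln R}R>0 .
\]
Since $\|x(0)\|_2^{2/3}\le\delta^{4/3}$, no multiple of the seed term in \eqref{eq:main} absorbs this excess.
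\end{example}

\begin{example}[The value in Theorem~\ref{thm:small}]
Let $n=1$ and $o(0)=0$. Then $o\le y=1-s$, so
\[
\frac{dx}{dy}\ge1-\frac1{R(1-y)(1-ay)} .
\]
Integrating this inequality and using Theorem~\ref{thm:small}, we obtain, as $\varepsilon\to0$,
\[
H(R,a)\le\liminf P\le\limsup P\le H\Big(R,\frac a{1+\lambda}\Big).
\]
The bound is thus attained when $a=0$. For every $a$, it is asymptotically exact as $\gamma_{\min}\to0$ with $R$ fixed, that is, when opinions are fast compared with the epidemic.
\end{example}

\section{Conclusion}\label{sec:concl}

With reciprocal contacts and a common baseline recovery rate, no protective response to an epidemic, however badly timed, can raise the $L^{5/2}$ mean of the local peaks more than $13\%$ above the well-mixed peak, apart from a term that vanishes with the seed. For vanishingly small outbreaks in a fixed epidemic-opinion model, the cubic mean obeys a smaller bound that accounts for the opinion graph. Both exponents are optimal.

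We have not determined the best factor in Theorem~\ref{thm:main}. We also do not know whether the factor $1$ suffices, under arbitrary responses, for the total prevalence at a common time. Extending the bound to models with a latent period is a further open direction.

\end{document}
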